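# Composite Resource Scheduling under the 1-m-1 Model in Time Polynomial in the Number of Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In composite resource scheduling (CRS), each job uses a network for sensing, a preemptive CPU for computing, and the same network for actuating. Wu et al. proved the general problem strongly NP-hard. For the 1-m-1 model, where network segments take one slot and computing segments take at least two, they gave an exact algorithm whose time bound is exponential in the number $N$ of jobs. We solve this model exactly in time polynomial in $N$, for arbitrary release times and deadlines. The bound is $O(N^{10})$, and $O(N^4)$ when release times and deadlines form clusters of bounded length. The key step shows that feasibility does not change if any number of transmissions in the same direction may share a slot. The lower bound on computing times is essential: with unit network segments, computing times in $\{1,3\}$ and arbitrary release times, the problem is strongly NP-complete. We also give an $O(N^3)$ algorithm for unit computing segments and arbitrary network segments.

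## I. Introduction

A control loop in a networked control system sends measurements to a controller, computes a decision, and sends that decision to the actuators. When several loops share one channel and one processor, their deadlines can be guaranteed only by scheduling the two resources together. Wu et al. [1] formalized this as the composite resource scheduling (CRS) problem.

After establishing strong NP-hardness in general, they gave exact algorithms for two special cases. Running times are measured in the number $N$ of jobs in a hyper-period. The h-1-1 model, with unit computing and actuating segments, is solved in $O(N^3)$ time. The 1-m-1 model describes controllers that compute for longer than they communicate. It is solved by backtracking in $O(W^pN^2)$ time, where $p$ counts overloaded intervals and $W$ is the average number of branches per interval. This leaves open whether the exponential dependence is necessary.

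Our main result is that it is not. The 1-m-1 model can be solved exactly in time polynomial in $N$ (Theorem 4). We first prove that in this model it suffices to choose a *direction* for each network slot, because conflicts between transmissions in the same direction can always be repaired (Theorem 3). A dynamic program then chooses the directions.

Two further results mark the limits of tractability. With arbitrary release times, CRS is strongly NP-complete even when all network segments take one slot and all computing segments take one or three (Theorem 1). If all computing segments take one slot, it is solvable in $O(N^3)$ time for any lengths of the network segments (Theorem 2).

Both algorithms apply to the synchronous periodic systems of [1]. Theorem 1 uses release offsets, which [1] does not allow.

Section II defines the problem. Sections III, IV and V treat the 1-h-1, h-1-h and 1-m-1 models, and can be read independently. Section VI discusses related work, and Section VII concludes.

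## II. Task Model and Problem Formulation

### A. Task Model

Time is divided into integer slots, and $[a,b]$ denotes the slots $a,\dots,b$. Job $j$ has a nonempty window $[r_j,d_j]$ and three segments, which run in the following order:

- a sensing segment of $C_{j,s}$ network slots;
- a computing segment of $c_j$ CPU slots;
- an actuating segment of $C_{j,a}$ network slots.

All lengths are positive integers. Segments may be preempted at slot boundaries, and each resource serves at most one segment per slot. A synchronous periodic task set with relative deadlines at most its periods is identified with the $N$ jobs of one hyper-period. Here $d_j$ is the last slot before the absolute deadline.

### B. Problem Formulation

**CRS Problem:** Given $N$ jobs, find a schedule that executes every job within its window, or report that none exists.

A model is named by its three segment lengths. The symbol h stands for any positive integer and m for any integer at least 2. The values may differ between jobs. Running times count arithmetic operations, and schedules are output as lists of intervals.

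**Table I. Results under different CRS models.**

| Model | Wu et al. [1] | This paper |
|---|---|---|
| 1-m-1 | $O(W^pN^2)$ | $O(N^{10})$ |
| h-1-h | $O(N^3)$ for h-1-1 | $O(N^3)$ |
| 1-h-1 | hardness only for h-h-h | strongly NP-hard with arbitrary release times |

We use the following classical result.

**Fact 1 (Horn [3]).** Preemptive jobs with windows can be scheduled on one processor if and only if, for every interval, the jobs whose windows lie in it have total length at most its number of slots. In that case Earliest Deadline First (EDF), with any fixed tie-breaking order, finds a schedule consisting of $O(N)$ intervals.

## III. CRS Problem under 1-h-1 Model

We first show that auxiliary jobs can impose any pattern of resource availability. We then encode a satisfiability problem in such a pattern.

**Definition 1. Word Instance:** A word instance consists of a word over $\{\mathsf N,\mathsf C\}$ and a set of jobs, each with an interval of positions and a size $c\in\{1,3\}$. A schedule gives each job a subsequence $\mathsf N\mathsf C^c\mathsf N$ of its interval and uses no position twice.

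**Lemma 1.** A word instance can be transformed in polynomial time into an equivalent CRS instance with unit network segments, computing times in $\{1,3\}$, and a horizon linear in the length of the word.

*Proof.* Replace each $\mathsf C$ by $\mathsf{NCCN}$ and add a job of size 1 whose window is these four letters. This job leaves exactly one $\mathsf C$ and no $\mathsf N$, so feasibility is unchanged. Add a $\mathsf C$ at each end of the word, outside all windows. The word is now a concatenation of pieces $\mathsf C\mathsf N^k\mathsf C$ with $k\ge1$.

Represent such a piece by slots $0,\dots,3k+3$. Add jobs with CPU slots
$$\{1\},\qquad \{3i-1,3i,3i+1\}\ \ (1\le i\le k),\qquad \{3k+2\}.$$
Each window extends one slot beyond these CPU slots on either side, so the schedule of these jobs is forced. They use the distinct network slots $0,2$, then $3i-2,3i+2$ for $1\le i\le k$, then $3k+1,3k+3$. What remains is the CPU in slot $0$, the network in slots $3,6,\dots,3k$, and the CPU in slot $3k+3$. This spells $\mathsf C\mathsf N^k\mathsf C$. ∎

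**Definition 2. Selector:** Let *ports* $1,\dots,g$ be divided into consecutive nonempty groups $1,\dots,k$, and let $\lambda(p)$ be the group of port $p$. The selector is the word
$$\mathsf{NNC}\;\;x_ky_k\;x_{k-1}y_{k-1}\cdots x_1y_1\;\;\mathsf N^{g-k+1}\;\;\langle\text{body}\rangle\;\;\mathsf{CCN},$$
where each $x_i$ is an $\mathsf N$ and each $y_i$ is a $\mathsf C$. The body has $3g-k+1$ letters $\mathsf C$, numbered from 1. For each port $p$ it also has two letters $\mathsf N$: $e_p$ directly after number $3p-\lambda(p)$, and $\ell_p$ directly after number $3p-\lambda(p)+1$. The jobs are:

- $Z$, of size 1, with window from the first letter to $x_1$;
- $G$, of size 3, whose window is the whole selector;
- $K_p$ for $1\le p\le g$, of size 3, with window from $x_{\lambda(p)}$ to $\ell_p$.

There are $3g+4$ letters of each kind. The selector's jobs therefore use every $\mathsf C$ and leave exactly $g$ letters $\mathsf N$ unused. At least one $\mathsf C$ separates $\ell_{p-1}$ from the later letter $e_p$.

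**Lemma 2.** (a) In every schedule of a selector there is a group $i$ such that, for each port $p$ in it, at most $g-p$ letters from $\ell_p$ onwards are unused.

(b) For every group $i$ there is a schedule whose unused letters are $e_p$ for $\lambda(p)=i$ and $\ell_p$ for $\lambda(p)\ne i$.

*Proof.* (a) Only $G$ can use the last $\mathsf C$, so it uses the last $\mathsf N$. Exactly $3p$ letters $\mathsf C$ lie between $x_{\lambda(p)}$ and $e_p$. None of $K_1,\dots,K_p$ can use an earlier $\mathsf C$, and $K_1,\dots,K_{p-1}$ end before the last of these $3p$ letters. Hence $K_p$ cannot finish computing before that letter, and it actuates at $e_p$ or $\ell_p$.

Job $Z$ actuates at some $x_i$. If $\lambda(p)=i$, then none of $K_1,\dots,K_p$ can sense before $y_i$. Only $3p-1$ letters $\mathsf C$ before $e_p$ are available to them, so $K_p$ actuates at $\ell_p$. Of the $2(g-p)+2$ letters $\mathsf N$ from $\ell_p$ onwards, the jobs $K_p,\dots,K_g,G$ use at least $g-p+2$.

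(b) Jobs $G$ and $Z$ sense in the first two letters. Job $Z$ computes in the third and actuates at $x_i$. For each $i'\ne i$, the first job of group $i'$ senses at $x_{i'}$ and takes $y_{i'}$. If $i<k$, the first job of group $i+1$ also takes $y_i$. The other $g-k+1$ jobs $K_p$ sense in $\mathsf N^{g-k+1}$.

Now complete $K_1,K_2,\dots$ in order in the body. Job $K_p$ finishes at number $3p-\lambda(p)+1$ if $\lambda(p)=i$, and at number $3p-\lambda(p)$ otherwise. It actuates at the next letter. Job $G$ takes the three remaining letters $\mathsf C$ and the last $\mathsf N$. ∎

**Theorem 1.** With arbitrary release times, CRS feasibility is strongly NP-complete even if $C_{j,s}=C_{j,a}=1$ and $c_j\in\{1,3\}$ for all $j$.

*Proof.* A schedule lists at most $5N$ slots, so the problem is in NP. We reduce from planar monotone rectilinear 3-SAT, which is NP-complete [4]. An instance comes with a crossing-free drawing. Variables are disjoint segments of a horizontal line. Clauses with only positive literals lie above the line, clauses with only negative literals lie below it, and vertical *legs* join each clause to its variables. After eliminating pure literals, every variable has legs on both sides.

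Number the upper legs from left to right and then the lower legs from right to left, as $1,\dots,\nu$. Partition the legs into blocks in two ways: $\mathcal A$ by clause and $\mathcal B$ by variable. Both partitions are noncrossing, meaning that no $a<b<c<d$ have $a,c$ in one block and $b,d$ in another.

Divide each clause block into singleton groups, and each variable block into its upper and lower legs. The formula is satisfiable if and only if one group can be chosen from every block so that the chosen groups are disjoint. Indeed, a clause chooses a true literal and a variable chooses all its false literals.

*Construction.* For a partition $\mathcal P$, build a word $R(\mathcal P)$ as follows. Start with $Y_1\cdots Y_\nu$, where
$$Y_o=\mathsf{CNCNNCN}$$
has its letters numbered 1 to 7. For each block, insert a selector directly before $Y_{o_0}$, where $o_0$ is the least element of the block. Its ports correspond to the elements of the block in decreasing order and are grouped as above. For an element $o$ with port $p$, add two *links* of size 1. Link $U_o$ has its window from $\ell_p$ to letter 4 of $Y_o$, and link $U'_o$ has its window from $e_p$ to letter 7.

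The complete word is the reversal of $R(\mathcal B)$, followed by $\mathsf N^{2\nu}$, followed by $R(\mathcal A)$. In the left part, windows and letter numbers are reflected, and sensing and actuating exchange roles. For each $o$ add two more jobs of size 1. The window of $A_o$ extends between the letters 2 of the two copies of $Y_o$, and that of $B_o$ between the letters 5, endpoints included.

*From a disjoint choice to a schedule.* Schedule the selectors by Lemma 2(b). Send $A_o$ to a side on which $o$ is not chosen, and send $B_o$ to the other side. We describe the right side, the left being symmetric.

The job sent right senses in the middle part $\mathsf N^{2\nu}$ and computes at letter 1 of $Y_o$. Link $U_o$ uses letters 3 and 4, and $U'_o$ uses letters 6 and 7.

- If $o$ is chosen on the right, the job sent there is $B_o$. It actuates at letter 5, while $U_o$ senses at letter 2 and $U'_o$ at $e_p$.
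- Otherwise the job sent there actuates at letter 2, while $U_o$ senses at $\ell_p$ and $U'_o$ at letter 5.

*From a schedule to a disjoint choice.* Selectors use all their own letters $\mathsf C$. By induction on $o$, the jobs $A_o$, $B_o$ and the four links of $o$ use exactly the six letters $\mathsf C$ in the two copies of $Y_o$. The three jobs that compute in the right copy also actuate in it. Call its fourth $\mathsf N$ *spare*, and likewise the letters that a selector's own jobs leave unused. Links on the right can sense only at spare letters.

In each selector choose the group given by Lemma 2(a). Suppose $o$ is chosen on the right, with port $p$ in a block of size $g$ and least element $o_0$. Let $I$ be the interval from $\ell_p$ to letter 2 of $Y_o$, and let $q=o-o_0$. Among $o_0,\dots,o-1$, exactly $g-p$ elements belong to the block of $o$. The others form whole blocks, because the partition is noncrossing. The number of spare letters in $I$ before $Y_o$ is therefore at most
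$$(g-p)+\bigl(q-(g-p)\bigr)+q=2q.$$
The three terms count the selector of $o$, the other selectors, and $Y_{o_0},\dots,Y_{o-1}$.

The $2q$ right links of these elements must sense in $I$, and so must $U_o$. Hence a link senses at letter 2 of $Y_o$, and $A_o$ cannot compute on the right. Symmetrically, $A_o$ cannot compute on the left if $o$ is chosen there. Thus no element is chosen on both sides.

Lemma 1 converts the word instance into a CRS instance whose numbers are polynomially bounded. ∎

## IV. CRS Problem under h-1-h Model

When all $c_j=1$, each job can compute in the slot directly after its sensing ends, and these slots are distinct. It remains to schedule the network with a gap of at least one slot between the two segments of each job. We adapt the deadline modification method of [5]–[7] to segments of arbitrary length.

**Definition 3. Due Slot:** The actuating segment of $j$ has due slot $d_j$. The due slots $\delta_j$ of the sensing segments are defined in order of nonincreasing release time. Let $Q(x,y)$ be the total length of the network segments that have due slot at most $y$ and belong to jobs released at or after $x$. Let $x_j$ be the least integer $x>r_j$ such that
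$$C_{j,a}+Q(x,y)>y-x+1\quad\text{for some }y\ge d_j,\tag{1}$$
and set $\delta_j=x_j-3$.

Only jobs released after $j$ contribute to $Q$ in (1). The pair $x=d_j+1$, $y=d_j$ satisfies (1), so $x_j\le d_j+1$ and $\delta_j<d_j$.

**Lemma 3.** Every feasible schedule meets all due slots.

*Proof.* Assume this for all jobs released after $j$. By (1), the actuating segment of $j$ cannot lie entirely at or after $x_j$. It starts by slot $x_j-1$, so sensing ends by slot $x_j-3$. ∎

**Algorithm 1 (h-1-h model).**

1. Compute the due slots.
2. Run EDF on the network with these due slots, executing each computing segment directly after its sensing segment.
3. Report infeasibility if a due slot is missed.

**Theorem 2.** Under the h-1-h model, Algorithm 1 finds a feasible schedule whenever one exists, in $O(N^3)$ time.

*Proof.* Suppose the instance is feasible, and let $y$ be the least due slot that EDF misses. Let $x-1$ be the last slot up to $y$ in which the network is idle or serves a segment due after $y$. The segments due by $y$ that are unfinished after slot $x-1$ have total length greater than $y-x+1$.

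Suppose one of them belongs to a job $j$ with $r_j<x$. It was not ready in slot $x-1$, so it is an actuating segment. The sensing segment of $j$ is also due by $y$, so it ended before slot $x-1$. It ended exactly in slot $x-2$, since otherwise the actuating segment would have been ready. There is therefore at most one such job.

If there is none, then $Q(x,y)>y-x+1$, contradicting Lemma 3. If there is one, then (1) holds and $\delta_j\le x-3$. EDF has then missed $\delta_j<y$, contradicting the choice of $y$.

The function $Q$ changes only at release times in its first argument and at due slots in its second. Prefix sums thus give each $x_j$ in $O(N^2)$ time. ∎

For job sets with arbitrary release times, Theorems 1 and 2 classify all eight models with entries in {1, h}. The four with unit computing segments are polynomial in $N$, and the other four are strongly NP-hard.

## V. CRS Problem under 1-m-1 Model

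Throughout this section, network segments have unit length and $c_j\ge2$. In a given CPU schedule, $s_j$ and $f_j$ denote the first and last slots of job $j$, so $s_j<f_j$.

### A. Algorithm Overview

**Definition 4. Half-Duplex Schedule:** A half-duplex schedule consists of a CPU schedule, sensing slots $\sigma_j\in[r_j,s_j-1]$, and actuating slots $\alpha_j\in[f_j+1,d_j]$, such that $\sigma_i\ne\alpha_j$ for all $i,j$. Sensing segments may share a slot with one another, and so may actuating segments.

**Example 1.** Three jobs with window $[0,7]$ and $c_j=2$ can all sense in slot 0 and actuate in slot 7 of a half-duplex schedule. They also have a feasible schedule, which senses in slots $0,2,4$ and actuates in slots $3,5,7$. By contrast, three jobs with window $[0,4]$ and $c_j=1$ have a half-duplex schedule but need six network slots out of five.

**Algorithm 2 (1-m-1 model).**

1. Find the slots $\sigma_j,\alpha_j$ of a half-duplex schedule using Lemma 7. If none exists, report infeasibility.
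2. Schedule the CPU by EDF in the windows $[\sigma_j+1,\alpha_j-1]$.
3. Normalize the CPU schedule by Lemma 4.
4. Assign distinct network slots by Lemma 5.

We justify Steps 3 and 4 first.

### B. From Half-Duplex Schedules to Feasible Schedules

**Definition 5. Normal Schedule:** A half-duplex schedule is normal if, for all jobs $i$ and $j$,
$$f_j=f_i+1\ \Rightarrow\ \alpha_i=f_j,\qquad\qquad s_j=s_i-1\ \Rightarrow\ \sigma_i=s_j.$$

**Lemma 4.** Every half-duplex schedule can be made normal by changing only its CPU schedule. If that schedule consists of $O(N)$ intervals, this takes $O(N^4)$ time.

*Proof.* Call $[s_j,f_j]$ the *span* of $j$. Suppose $f_j=f_i+1<\alpha_i$. Since $c_j\ge2$, job $j$ has a slot before $f_i$, so the two spans intersect. Let $a$ be whichever of $i,j$ starts first, and let $b$ be the other. Pool their CPU slots, give the first $c_a$ to $a$, and give the rest to $b$.

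Neither job starts earlier than before. Both end by the old $f_j$, which precedes $\alpha_i$ and $\alpha_j$. The result is therefore a half-duplex schedule, and the two spans are now disjoint.

We claim that the number of intersecting pairs of spans has decreased. Let $f'$ be the new last slot of $a$, and let the other symbols keep their old values. Fewer than $c_a$ pooled slots precede $s_b$, so $s_b\le f'\le f_i$. Thus $f'$ lies in both old spans. A third span that meets both new spans contains $f'$, so it met both old spans. A third span that meets one new span met at least one old span. This proves the claim.

A violation of the second condition is removed by the same exchange with time reversed. At most $\binom N2$ exchanges occur in total. Each splits at most one interval of the schedule, so there are always $O(N^2)$ intervals and each exchange takes $O(N^2)$ time. ∎

**Lemma 5.** The CPU schedule of a normal half-duplex schedule extends to a feasible CRS schedule, which can be found in $O(N^2)$ time.

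*Proof.* Call the slots $s_j$ *S-slots*, the slots $f_j$ *F-slots*, and all other slots *neutral*. These classes are disjoint because $c_j\ge2$. An S-run is a maximal interval of S-slots, and an F-run is defined likewise. A neutral slot $t$ is *contested* if $t-1$ is an F-slot and $t+1$ is an S-slot.

Let $\Sigma=\{\sigma_1,\dots,\sigma_N\}$, which contains no $\alpha_j$. Normality gives two properties:

1. In an F-run, every slot except possibly the earliest lies outside $\Sigma$.
2. In an S-run, every slot except possibly the latest lies in $\Sigma$.

To place the sensing segment of $j$, let $t=s_j-1$. If $t$ is an F-slot or a contested slot outside $\Sigma$, then an F-run ends at $t$ or $t-1$, respectively. The segment *jumps* to the earliest slot of that run. Otherwise it *stays* at $t$. After a jump to slot $p$, no slot of $[p+1,t]$ lies in $\Sigma$, by property 1. Hence $\sigma_j\le p$, and in either case the segment lies in $[\sigma_j,s_j-1]$.

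To place the actuating segment of $j$, let $t=f_j+1$. If $t$ is an S-slot or a contested slot in $\Sigma$, the segment jumps to the latest slot $q$ of the S-run that begins at $t$ or $t+1$. Otherwise it stays at $t$. After a jump, $[t,q-1]\subseteq\Sigma$ by property 2. Hence $\alpha_j\ge q$, and in either case the segment lies in $[f_j+1,\alpha_j]$.

It remains to exclude collisions.

- **A neutral slot** receives only staying segments. It has two candidates only if it is contested, and then exactly one stays.
- **An F-slot that is not the earliest of its run** can receive only the actuating segment of the job that finishes in the preceding slot.
- **The earliest slot of an F-run** can receive only a jumping sensing segment. If the run ends at $e$, the corresponding job either starts at $e+1$, or starts at $e+2$ with $e+1$ neutral. At most one such job exists.

S-slots are symmetric to F-slots. Each segment is placed in $O(N)$ time after sorting. ∎

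Every feasible schedule is a half-duplex schedule, so the two lemmas prove the following.

**Theorem 3.** A job set under the 1-m-1 model is feasible if and only if it has a half-duplex schedule.

### C. Computing a Half-Duplex Schedule

Only slots near release times and deadlines need a direction.

**Definition 6. Zone and Labeling:** Sort the distinct values among all $r_j$ and $d_j$. Split them into clusters wherever consecutive values differ by at least 3. A cluster with least value $a$ and greatest value $b$ defines the *zone* $[a-1,b+1]$. A *labeling* marks every zone slot *up* or *down*, with the first slot of each zone down and the last slot up.

Zones are disjoint and contain at most $6N$ slots in total. Let $L\le6N$ be the length of the longest zone. Given a CPU schedule, we say that a job $j$ is *served* if there is an up slot in $[r_j,s_j-1]$ and a down slot in $[f_j+1,d_j]$.

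**Lemma 6.** If a half-duplex schedule exists, some labeling serves all jobs of its CPU schedule.

*Proof.* Mark an interior slot of a zone up if it equals some $\sigma_j$, and down otherwise. The slot $r_j$ is interior to a zone. Either $\sigma_j$ is interior to the same zone and is up, or the last slot of that zone lies in $[r_j,\sigma_j]$. Likewise, either $\alpha_j$ is interior to the zone of $d_j$ and is down, or the first slot of that zone lies in $[\alpha_j,d_j]$. ∎

**Definition 7. State Graph:** The *state* of a labeling at a zone slot $t$ is the triple $z=(u,t,v)$. Here $u$ is the last up slot before $t$, or $-\infty$, and $v$ is the first down slot at or after $t$, or $+\infty$. The nodes of the state graph are all triples that occur in some labeling. There is an arc from $(u,t,v)$ to $(u',t',v')$ if $t'$ is the next zone slot after $t$ and
$$(v=t,\ u'=u)\qquad\text{or}\qquad(v>t,\ u'=t,\ v'=v).$$

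The fixed labels at the ends of each zone leave at most $L$ values of $u$ and $L$ values of $v$ for each $t$. The graph thus has $M=O(NL^2)$ nodes. They are enumerated by checking the labels that a triple prescribes against those fixed labels.

The *up slots of a path* are the components $t$ of its nodes with $v>t$, the last node excepted. Its *down slots* are the finite components $v$ of all its nodes. Write $z_i=(u_i,t_i,v_i)$. The arc rule gives the following properties of any path.

- **(P1)** All three components are nondecreasing along the path.
- **(P2)** At a node $z_1$, the component $u_1$ is the last up slot of the path before $t_1$. If there is none, it is the $u$-component of the first node. If $v_1$ is finite, it is the first down slot of the path at or after $t_1$. No slot is both up and down.
- **(P3)** The subpath from $z_1$ to $z_2$ has exactly the up slots in $[t_1,t_2-1]$ and the down slots in $[t_1,v_2]$.

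Number the jobs so that $d_1\le\dots\le d_N$, and define
$$\eta(z)=\min(t,v-1),\qquad J_k(z_1,z_2)=\{j\le k:\ u_1<r_j\le u_2\}.$$
Then $t-1\le\eta(z)\le t$, and $\eta$ is nondecreasing along paths. Let $w_k(z_1,z_2)$ be the total computing time of $J_k(z_1,z_2)$.

**Definition 8. Partial Solution:** A *$k$-solution* for $(z,z')$ consists of a path from $z$ to $z'$ and a CPU schedule of $J_k(z,z')$ ending by slot $\eta(z')$, such that the slots of the path serve all these jobs. Its value is the last CPU slot used, or $-\infty$ if there are no jobs. Let $V_k(z,z')$ be the least value of a $k$-solution, or $+\infty$ if there is none.

In particular, $V_0(z,z')=-\infty$ if $z'$ is reachable from $z$, possibly by a path with no arcs, and $V_0(z,z')=+\infty$ otherwise.

**Lemma 7.** If $k\notin J_k(z_0,z_3)$, then $V_k(z_0,z_3)=V_{k-1}(z_0,z_3)$. Otherwise define
$$E_k(z_0,z_2)=\min_{z_1:\ u_1\ge r_k}\max\Bigl\{V_{k-1}(z_1,z_2),\ \max\{V_{k-1}(z_0,z_1),u_1\}+w_{k-1}(z_1,z_2)+c_k\Bigr\}.\tag{2}$$
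Then $V_k(z_0,z_3)$ is the minimum of $E_k(z_0,z_2)$ over all $z_2$ satisfying
$$E_k(z_0,z_2)\le\eta(z_2),\qquad v_2\le d_k,\qquad V_{k-1}(z_2,z_3)=-\infty.\tag{3}$$
An empty minimum is $+\infty$.

*Proof.* The first assertion is immediate. For the second we prove both inequalities.

*The recurrence yields a solution.* Let $z_2$ satisfy (3), let $z_1$ attain (2), and put $E=E_k(z_0,z_2)$. Take optimal $(k-1)$-solutions for $(z_0,z_1)$, $(z_1,z_2)$ and $(z_2,z_3)$, and concatenate their paths. Their job sets partition $J_{k-1}(z_0,z_3)$, and the third set is empty.

Let $b=\max\{V_{k-1}(z_0,z_1),u_1\}$, so $b\le t_1$. The first CPU schedule ends by $b$. The second lies in $[t_1+1,E]$, since its up slots are at least $t_1$. The two schedules are therefore disjoint. By (2), at least $c_k$ slots of $[b+1,E]$ remain free. Give $c_k$ of them to job $k$.

Since $u_0<r_k\le u_1$, the slot $u_1$ is an up slot of the path, and it precedes $s_k$. Moreover $f_k\le E\le\eta(z_2)<v_2\le d_k$. Thus $k$ is served. We obtain a $k$-solution of value at most $E\le\eta(z_3)$.

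*Every solution is covered by the recurrence.* Take a $k$-solution with path $\pi$ and value $V$. For each of its jobs, let $\sigma_j$ be the first up slot of $\pi$ at or after $r_j$, and let $\alpha_j$ be the last down slot of $\pi$ at or before $d_j$. The CPU windows $[\sigma_j+1,\min(\alpha_j-1,V)]$ are feasible, and their right ends are nondecreasing in $j$. By Fact 1, we may assume that the CPU always runs the ready job of least index.

Let $z_2$ be the last node of $\pi$ with $v_2\le d_k$, so $v_2=\alpha_k$. If $z_2\ne z_3$, then $v$ changes on the next arc, which forces $t_2=v_2$ and $\eta(z_2)=\alpha_k-1$. If $z_2=z_3$, then $V\le\eta(z_2)$. In both cases all jobs end by
$$E^*=\min\{V,\eta(z_2)\}\le t_2.$$
Every job therefore has $r_j\le\sigma_j\le u_2$. Hence $J_{k-1}(z_2,z_3)$ is empty and $V_{k-1}(z_2,z_3)=-\infty$.

Let $z_1$ be the first node of $\pi$ with $t_1\ge s_k$. It comes no later than $z_2$, and (P2) gives $r_k\le\sigma_k\le u_1<s_k$.

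A job $j\in J_{k-1}(z_0,z_1)$ has $\sigma_j\le u_1<s_k$. It has priority over $k$, so it ends by $s_k-1\le\eta(z_1)$. By (P3), the subpath from $z_0$ to $z_1$ serves it with the slots $\sigma_j$ and $\min(\alpha_j,v_1)$. Therefore
$$\max\{V_{k-1}(z_0,z_1),u_1\}\le s_k-1.$$

A job $j\in J_{k-1}(z_1,z_2)$ has $t_1\le\sigma_j<t_2$ and $t_1<\alpha_j\le v_2$. The subpath from $z_1$ to $z_2$ serves it, so $V_{k-1}(z_1,z_2)\le E^*$. These jobs and job $k$ all run within $[s_k,E^*]$, so
$$s_k-1+w_{k-1}(z_1,z_2)+c_k\le E^*.$$
Substituting in (2) gives $E_k(z_0,z_2)\le E^*\le V$, and $z_2$ satisfies (3). ∎

**Theorem 4.** Under the 1-m-1 model, with arbitrary integer release times and deadlines, Algorithm 2 finds a feasible schedule whenever one exists and reports infeasibility otherwise. It runs in $O(N^4L^6)\subseteq O(N^{10})$ time.

*Proof.* We claim that a half-duplex schedule exists if and only if $V_N(z,z')<+\infty$ for some pair for which $J_N(z,z')$ contains all jobs. Such an $N$-solution gives a half-duplex schedule by (P2).

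Conversely, take the labeling of Lemma 6. Its states form a path from the first zone slot to the last. This path has all the down slots of the labeling and all its up slots except the last zone slot, which lies after every deadline. Its first node has $u=-\infty$, and its last node has $u\ge r_j$ for all $j$. Together with the CPU schedule, it is an $N$-solution containing all jobs.

For each $k$, evaluating (2) and (3) for all pairs of nodes takes $O(N^3L^6)$ time. Storing the minimizers lets us recover a path, and hence the slots $\sigma_j$ and $\alpha_j$. Fact 1 and Lemmas 4 and 5 then produce a feasible schedule in $O(N^4)$ further time. All finite numbers computed have polynomial bit length. ∎

### D. Dependence on the Number of Jobs

For periodic tasks, $N$ can be exponential in the length of the task list. We show that Theorem 4 cannot be made polynomial in that length unless P = NP.

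Let $\Delta(a,b)$ be the total computing time of the jobs whose windows lie in $[a,b]$. Whenever $\Delta(a,b)>0$, feasibility requires $\Delta(a,b)\le b-a-1$. Two more spare slots are sufficient.

**Corollary 1.** A 1-m-1 job set is feasible if $\Delta(a,b)\le b-a-3$ whenever $\Delta(a,b)>0$.

*Proof.* By Fact 1, the CPU can be scheduled in the windows $[r_j+2,d_j-2]$. Let $\sigma_j$ be the even slot in $\{r_j,r_j+1\}$ and $\alpha_j$ the odd slot in $\{d_j-1,d_j\}$. Apply Theorem 3. ∎

**Corollary 2.** Feasibility under the 1-m-1 model is coNP-hard when the input is a list of synchronous periodic tasks with parameters in binary.

*Proof.* Preemptive uniprocessor feasibility is coNP-hard for synchronous periodic tasks with integer execution times $C_i$, deadlines $D_i$ and periods $T_i\ge D_i$ [8]. Let such a system have $N$ jobs per hyper-period, and put $\mu=4N+6$, which has polynomial bit length. Create 1-m-1 tasks with periods $\mu T_i$, deadlines $\mu D_i$ and computing times $\mu C_i-4$.

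If the original system is feasible, every interval containing a job window now has at least four more slots than its CPU demand, so Corollary 1 applies. Otherwise some interval of length $\ell$ within the hyper-period has original demand at least $\ell+1$. After scaling, its CPU demand is at least $\mu(\ell+1)-4N>\mu\ell$. ∎

## VI. Related Work

The closest work is that of Wu et al. [1], from which we take the model and its special cases. Their analysis of the 1-m-1 model already charges network segments to the first and last CPU slots of their jobs, and deduces that a network interval is overloaded by at most two units. Lemma 5 builds on that correspondence. An earlier work-in-progress note [2] also considers this model and, as we recall it, announces a polynomial-time procedure. The later full paper [1] claims only the exponential bound, and we know of no earlier proof of a polynomial one.

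In machine scheduling terms, CRS is a preemptive two-machine reentrant shop. Cho and Sahni [9] proved strong NP-hardness for preemptive two-machine flow shops with release times and deadlines, and Wang, Sethi and van de Velde [10] studied makespan in the reentrant shop. Hardness with unit outer operations is known when the middle stage is a delay that uses no shared processor [11]. Hasani and Werner [12] prove hardness for parallel machines with a common loading and unloading server. In Theorem 1 the middle stage is a single preemptive processor and no segment is longer than three slots.

Deadline modification goes back to Garey and Johnson [5] and was applied to pipelined processors by Bruno, Jones and So [6]. Leung, Palem and Pnueli [7] schedule unit instructions with latencies 0 and 1, release times and deadlines on one pipeline. Splitting segments into units makes their algorithm pseudo-polynomial for the h-1-h model. Theorem 2 removes the dependence on segment lengths.

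Adding jobs in deadline order and splitting a schedule where the lowest-priority job runs is a technique of Baptiste [13] and of Baptiste, Chrobak and Dürr [14]. Theorem 3 makes it applicable to CRS, because the two sides of a split then interact on the network through only one up slot and one down slot.

## VII. Conclusion and Future Work

Under the 1-m-1 model, scheduling the network reduces to choosing a direction for each slot, and this gives an exact algorithm polynomial in the number of jobs. Unit computing segments alone are also tractable. With arbitrary release times, mixing computing times 1 and 3 is strongly NP-complete even for unit network segments.

The worst-case exponent in Theorem 4 is large, and we have not evaluated the algorithm experimentally. It remains open whether the exponent can be reduced substantially, whether computing times in $\{1,2\}$ are already hard, and whether the 1-h-1 model is polynomial in $N$ for synchronous periodic tasks.

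## References

[1] P. Wu, C. Fu, T. Wang, M. Li, Y. Zhao, C. J. Xue, and S. Han, "Composite resource scheduling for networked control systems," arXiv:2109.13211, 2021.

[2] P. Wu, C. Fu, M. Li, Y. Zhao, C. J. Xue, and S. Han, "Work-in-progress: Joint network and computing resource scheduling for wireless networked control systems," *Proc. RTSS*, 2018.

[3] W. A. Horn, "Some simple scheduling algorithms," *Naval Research Logistics Quarterly*, vol. 21, 1974.

[4] M. de Berg and A. Khosravi, "Optimal binary space partitions for segments in the plane," *Int. J. Computational Geometry & Applications*, vol. 22, 2012.

[5] M. R. Garey and D. S. Johnson, "Two-processor scheduling with start-times and deadlines," *SIAM J. Computing*, vol. 6, 1977.

[6] J. Bruno, J. W. Jones, and K. So, "Deterministic scheduling with pipelined processors," *IEEE Trans. Computers*, vol. C-29, 1980.

[7] A. Leung, K. V. Palem, and A. Pnueli, "Scheduling time-constrained instructions on pipelined processors," *ACM Trans. Programming Languages and Systems*, vol. 23, 2001.

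[8] F. Eisenbrand and T. Rothvoß, "EDF-schedulability of synchronous periodic task systems is coNP-hard," *Proc. SODA*, 2010.

[9] Y. Cho and S. Sahni, "Preemptive scheduling of independent jobs with release and due times on open, flow and job shops," *Operations Research*, vol. 29, 1981.

[10] M. Y. Wang, S. P. Sethi, and S. L. van de Velde, "Minimizing makespan in a class of reentrant shops," *Operations Research*, vol. 45, 1997.

[11] W. Yu, H. Hoogeveen, and J. K. Lenstra, "Minimizing makespan in a two-machine flow shop with delays and unit-time operations is NP-hard," *J. Scheduling*, vol. 7, 2004.

[12] K. Hasani and F. Werner, "Parallel machine scheduling with a single server and loading-unloading operations," arXiv:2608.12087, 2026.

[13] P. Baptiste, "An $O(n^4)$ algorithm for preemptive scheduling of a single machine to minimize the number of late jobs," *Operations Research Letters*, vol. 24, 1999.

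[14] P. Baptiste, M. Chrobak, and C. Dürr, "Polynomial-time algorithms for minimum energy scheduling," *ACM Trans. Algorithms*, vol. 8, 2012.
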